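# The Logarithmic Price of Missing Acknowledgments in Average-Cost Event-Triggered LQG Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study event-triggered linear-quadratic Gaussian (LQG) control of a time-invariant plant whose state is measured exactly and sent over an i.i.d. erasure channel with success probability $p\in(0,1)$. Without acknowledgments, the sensor does not know what the controller knows, and the usual reduction to a scheduling problem fails. We determine how much is lost when the two share a random seed. Let $J_0>0$, $J_{\rm ack}<\infty$ and $J_{\rm no}$ be the optimal long-run average costs with free state feedback, with acknowledgments, and without them. We prove that $J_{\rm no}\le CJ_{\rm ack}$ and that $J_{\rm no}\le J_{\rm ack}+CJ_0\log\big(2J_{\rm ack}/(pJ_0)\big)$. The constant $C$ is independent of the plant, its dimension, the weights and the channel. For every fixed $p$, a family of plants attains the logarithmic order. Our policies signal through the plant. Certainty-equivalent controllers, which are optimal with acknowledgments, can lose a factor that grows with the dimension, whatever scheduler is used.

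## I. INTRODUCTION

Event-triggered control saves communication by sending a measurement only when the controller needs it [1]. In the LQG setting, the standard design fixes a certainty-equivalent controller and then schedules transmissions according to its estimation error [2]–[4]. This presumes that the sensor can compute that error. On a lossy link, the sensor must therefore be told which packets arrived.

Hashemi and Maity [5] treat the erasure channel by writing the cost of a schedule as Gramian terms weighted by a survival factor, which leads to a mixed-integer linear program. Their one-shot schedule uses no feedback. Their receding-horizon scheduler performs markedly better in simulation, and it reads an acknowledgment (ACK) after every attempt. Between the two lies a sensor that watches the plant but has no return link. Designing for this sensor is difficult because each input both regulates the plant and informs the scheduler, as in Witsenhausen's problem [6].

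Earlier work covers several neighboring questions. Dolk and Heemels [7] give stabilizing triggers without ACKs when the number of successive losses is bounded. Remote estimation with imperfect or absent ACKs is studied in [8]–[10]; there the receiver cannot act on the source. Unacknowledged losses on the actuator link are studied in [11], and [12] enlarges the input so that they can be detected. Returning channel outputs through the plant is also an established idea: Sahai and Mitter [13] use it for stabilization under bounded disturbances, and Chen and Gündüz [14] compute the capacity of an LQG plant viewed as a channel. Closest to our question, Planchon et al. [15] give conditions under which a receiver's observed actions replace ACKs exactly in a Markov decision process. In an LQG loop, actions are seen through Gaussian noise, signaling is costly, and an undetected loss can be amplified exponentially. We know of no earlier bound on the value of ACKs that holds uniformly over plants.

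In this work, we compare the optimal average costs with and without ACKs, over all causal scheduler–controller pairs with a shared seed. We obtain four results.

1. An explicit policy without ACKs, tuned by one integer, is within an absolute constant factor of the optimum with ACKs (Theorem 1).
2. The additive loss is at most $CJ_0\log(2J_{\rm ack}/(pJ_0))$, where $J_0$ is the cost with free state feedback (Theorem 2). For fixed $p$, the relative loss thus vanishes uniformly as the network comes to dominate the cost.
3. For every fixed $p$, the logarithmic order cannot be improved (Theorem 3).
4. Certainty equivalence can lose a factor proportional to the state dimension, again for every fixed $p$ (Theorem 4).

The upper bounds rest on a dichotomy drawn from the Riccati equation. Either the controller can signal to the sensor cheaply, or estimation errors grow so slowly that blind random transmissions suffice.

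Section II states the problem, and Section III characterizes the optimum with ACKs. Section IV constructs the protocols, Section V gives the lower bounds, and Section VI concludes. The theorems are proved in the appendices.

*Notation.* We write $\|x\|_Q^2=x^\top Qx$ and $a^+=\max(a,0)$. For input vectors, $\|\cdot\|$ means $\|\cdot\|_S$, with $S$ as in (2). The letter $C$ denotes absolute constants that may change between lines, and $c_p,C_p>0$ depend only on $p$.

## II. Problem Formulation

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,\tag{1}$$
where $x_k\in\mathbb R^n$ and the $w_k$ are i.i.d. $\mathcal N(0,\Sigma^w)$ with $\Sigma^w\succeq0$. In slot $k\ge1$ the scheduler attempts a transmission ($\theta_k=1$) or skips ($\theta_k=0$). The channel variables $\delta_k$ are i.i.d. Bernoulli with mean $p\in(0,1)$, and $q:=1-p$. The controller receives $z_k=x_k$ if $\theta_k\delta_k=1$, and $z_k=\varnothing$ otherwise. Time $0$ counts as a reception, with $\theta_0=0$.

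The scheduler and the controller share a random seed. The seed, the noise and the channel are independent. The input $u_k$ is any measurable function of $\mathcal Z_k:=(z_{0:k},\text{seed})$. We compare two information patterns.

- **Without ACKs**, $\theta_k$ is a function of $x_{0:k}$ and the seed.
- **With ACKs**, $\theta_k$ may also depend on $z_{0:k-1}$.

Let $Q\succeq0$, $R\succ0$ and $\lambda>0$, with $(A,B)$ stabilizable and $(A,Q)$ detectable. Let $P$ be the stabilizing solution of
$$P=A^\top PA+Q-\Gamma,\qquad S=R+B^\top PB,\quad L=S^{-1}B^\top PA,\quad \Gamma=L^\top SL.\tag{2}$$
We use the long-run average of the criterion in [5], with terminal weight $P$:
$$J=\limsup_{N\to\infty}\frac1N\,\mathbb E\Big[\sum_{k<N}\big(\|x_k\|_Q^2+\|u_k\|_R^2+\lambda\theta_k\big)+\|x_N\|_P^2\Big].$$
Completing squares gives, for every policy,
$$J=J_0+\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{k<N}\big(\|u_k+Lx_k\|^2+\lambda\theta_k\big),\qquad J_0:=\operatorname{tr}(P\Sigma^w).\tag{3}$$
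Below, the cost of a time step means its term in this sum.

Let $J_{\rm ack}\le J_{\rm no}$ be the infima of $J$ with and without ACKs. Throughout, we assume $J_0>0$ and $J_{\rm ack}<\infty$. No margin from the critical loss probability is assumed.

The linear predictor is $\hat x_k=x_k$ at a reception and $\hat x_k=A\hat x_{k-1}+Bu_{k-1}$ otherwise. It always uses the input actually applied, including any added signal.

## III. Optimal Cost with Acknowledgments

A *cycle* runs from one reception to the next, and the *age* is the time since the last reception. Number the noise and the channel from the start of the cycle. The predictor's error at age $j$ is $\xi_j$, where $\xi_0=0$ and $\xi_{j+1}=A\xi_j+w_j$. Define
$$f_j:=\mathbb E\|L\xi_j\|^2=\sum_{i<j}\operatorname{tr}\big(\Gamma A^i\Sigma^w(A^i)^\top\big),\qquad \Phi(H):=\sum_{j\ge0}q^{(j-H+1)^+}f_j .$$
Since $\xi_j$ is centered Gaussian, $\mathbb E\|L\xi_j\|^4\le3f_j^2$.

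The *silent continuation* of a cycle is the trajectory obtained if all later packets are erased. The actual cycle follows it until the first attempt with $\delta_j=1$. Given the seed and the history at the start, its inputs are fixed. Hence $u+Lx=L\xi_j-\mu_j$ at age $j$ for fixed offsets $\mu_j$, and its decisions $\vartheta_j\in\{0,1\}$, $j\ge1$, are functions of $w_{0:j-1}$.

We call any such pair $\pi=(\vartheta,\mu)$ a *strategy*. Its cycle length is $\tau=\min\{j\ge1:\vartheta_j\delta_j=1\}$. Given the noise, the probability that $\tau>j$ is
$$\omega_j:=q^{\vartheta_1+\dots+\vartheta_j}.$$
This is the survival factor of [5], now with a random attempt count. Put
$$T:=\mathbb E\tau=\sum_{j\ge0}\mathbb E\omega_j\ \ge\ 1/p,\qquad D:=\sum_{j\ge0}\mathbb E\big[\omega_j\|L\xi_j-\mu_j\|^2\big].$$
We consider only strategies with $T<\infty$. A cycle then contains $1/p$ attempts on average, which cost $\Lambda:=\lambda/p$. Define the optimal rate and the regret of a strategy by
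$$g:=\inf_\pi\frac{D+\Lambda}{T},\qquad \mathcal R(\pi):=D+\Lambda-gT\ \ge0 .$$

Renewal reductions are standard in remote estimation; see, e.g., [16]. We need one that covers arbitrary policies.

**Proposition 1 (Cycle formula).** *We have $J_{\rm ack}=J_0+g$. Moreover, take any policy with finite cost $J$. Along some sequence $N\to\infty$, it can be changed from time $N$ onward so that the strategies $\pi_c$ of the cycles starting before $N$ satisfy*
$$\mathbb E\sum_c\mathcal R(\pi_c)\le(J-J_0-g)N+o(N).\tag{4}$$

*Proof.* With ACKs the scheduler can reconstruct the inputs, and hence the noise. Any strategy can therefore be repeated, with $u=-L\hat x-\mu_j$. The renewal–reward theorem gives $J_{\rm ack}\le J_0+g$.

Now take a policy with finite cost. If $\delta_{k-j}=1$ and $\delta_{k-j+1}=\dots=\delta_k=0$, the inputs up to time $k$ do not depend on $w_{k-j:k-1}$. Thus
$$\mathbb E\|u_k+Lx_k\|^2\ge\sum_{j<k}pq^jf_j,\tag{5}$$
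so $\Phi(1)<\infty$. Since $\mathbb E\|LA^j\xi_n\|^2\le f_{j+n}$, the quadratic form $e\mapsto\sum_jq^j\|LA^je\|^2$ is finite on the support $\mathcal V$ of $\xi_n$. This is the subspace reachable by the noise.

Detectability and finite cost give $\sum_{k<N}\mathbb E[x_k^\top x_k]=O(N)$. So $\mathbb E[x_N^\top x_N]$ is bounded along some sequence $N\to\infty$. From such a time $N$ onward, attempt in every slot and apply $u=-L\hat x$, restarting the prediction from $\mathbb E[x_N\mid\mathcal Z_{N-1}]$. The error of this prediction lies in $\mathcal V$ and has bounded second moment. Finishing the current cycle therefore costs $O(1)$.

The cycles starting before $N$ now have expected total cost at most $(J-J_0)N+o(N)$ and total length at least $N$. Conditioning on the start of each cycle gives (4). Since $\mathcal R\ge0$, it follows that $J\ge J_0+g$. ∎

For given decisions, the best offsets are $\mu_j=\mathbb E[L\xi_j\mid\tau>j]$. With ACKs, this recovers the certainty-equivalent controller $u_k=-L\,\mathbb E[x_k\mid\mathcal Z_k]$.

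A strategy has *deadline* $H\ge1$ if $\vartheta_j=1$ for all $j\ge H$. In that case $\omega_j\le q^{(j-H+1)^+}$ and $T\le H-1+1/p$.

**Proposition 2 (Deadlines and long cycles).**

*(a) The infimum $g_H$ of $(D+\Lambda)/T$ over strategies with deadline $H$ satisfies $g_H\le g+\Lambda/H$.*

*(b) For a centered Gaussian vector $X$, a fixed $\mu$, and any random variable $\omega\in[0,1]$,*
$$\mathbb E\big[\omega\|X-\mu\|^2\big]\ge\tfrac12(\mathbb E\omega)^3\,\mathbb E\|X\|^2 .\tag{6}$$
*Consequently, every strategy satisfies, for all $H\ge1$,*
$$\Pr(\tau\ge H)^3\,\Phi(H)\le2D.\tag{7}$$

*Proof.* (a) Cut the cycle of an arbitrary strategy into pieces. A piece starting at age $i$ ends at $\tau$ or at the first $j\ge i+H$ with $\delta_j=1$, whichever comes first. Given its past, the piece is the cycle of a deadline-$H$ strategy with offsets $\mu_{i+j}-LA^j\xi_i$. There are at most $1+\tau/H$ pieces, so $D+\Lambda(1+T/H)\ge g_HT$. Divide by $T$ and take the infimum.

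(b) A standard normal $\zeta$ satisfies $\Pr(|\zeta-a|\le s)\le0.8s$ for every $a$. Hence
$$\mathbb E[\omega(\zeta-a)^2]\ge\int_0^\infty2s\,(\mathbb E\omega-0.8s)^+\,ds\ge\tfrac12(\mathbb E\omega)^3 .$$
Summing over the coordinates of $S^{1/2}X$ gives (6). For (7), use $\omega_j\ge\omega_{H-1}q^{(j-H+1)^+}$ and apply (6) with $\omega=\omega_{H-1}$ to each term of $D$. ∎

## IV. Communication Protocol

We first show that, on any time scale $h$, a return signal is either unnecessary or affordable.

**Proposition 3 (Blind transmission or cheap signaling).** *Let $h\ge1/p$ and $\sigma^2:=2hJ_0$. Suppose that*
$$\sigma^2BS^{-1}B^\top\preceq\Sigma^w.\tag{8}$$
*Then attempting independently with probability $1/(ph)$ and applying $u=-L\hat x$ gives $J\le2J_0+\Lambda/h$. If (8) fails, there are vectors $\ell$ and $v$ with*
$$\|v\|=1,\qquad \ell^\top Bv=1,\qquad \ell^\top\Sigma^w\ell\le\sigma^2.\tag{9}$$

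*Proof.* Assume (8) and put $\eta=1/(2h)$. Since $P\Sigma^wP\preceq J_0P$,
$$\Gamma=A^\top PBS^{-1}B^\top PA\preceq\eta A^\top PA .$$
By (2), it follows that $A^\top PA\preceq P/(1-\eta)$ and $\Gamma\preceq\eta P/(1-\eta)$. Receptions occur independently with probability $2\eta$, so $V_k:=\mathbb E\|x_k-\hat x_k\|_P^2$ obeys
$$V_{k+1}\le(1-2\eta)\Big(\frac{V_k}{1-\eta}+J_0\Big),\qquad V_0=0 .$$
Induction gives $V_k\le(1-\eta)J_0/\eta$. Hence $\mathbb E\|x_k-\hat x_k\|_\Gamma^2\le J_0$, and (3) gives the claim.

If (8) fails, take a vector $\ell$ that violates it. Scale it so that $\ell^\top BS^{-1}B^\top\ell=1$, and set $v=S^{-1}B^\top\ell$. ∎

Suppose (9) holds. Before choosing $\theta_{k+1}$, the scheduler can compute
$$y_k:=\ell^\top(x_{k+1}-Ax_k)=\ell^\top Bu_k+\varepsilon_k,\qquad \varepsilon_k:=\ell^\top w_k,$$
where $\Pr(|\varepsilon_k|>\sigma t)\le e^{-t^2/2}$. Adding $av$ to the input shifts $y_k$ by $a$.

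The difficulty is that the scheduler may not know the input to which the signal was added. We avoid this with dithered lattices, as in quantization index modulation [17]. We use them in on–off form, so that a controller with a recent packet pays nothing.

Fix an integer $b\ge1$ and numbers $\varphi,\beta\in(0,\tfrac12]$, and let $r=\lceil1/p\rceil$. For $i\ge1$ define $t_i>0$ and $\Delta_i$ by
$$e^{-t_i^2/2}=\beta q^{4r}2^{-i},\qquad \Delta_i=2\sigma t_i\,i^2/\varphi .$$
For each positive multiple $\kappa$ of $b$ and each $i\ge1$ there is an *alarm* $(\kappa,i)$, attached to time $k=\kappa+(i-1)r$. Its lattice is $U_{\kappa,i}+\Delta_i\mathbb Z$. The dithers $U_{\kappa,i}$ are independent, uniform on $[0,\Delta_i)$, and drawn from the seed.

- The alarm *fires* if $y_k$ is within $\sigma t_i$ of its lattice. The scheduler is then *forced* to attempt in slots $k+1,\dots,k+r$. It monitors every alarm.
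- The controller *raises* the alarm by adding $av$ to its nominal input, where $a$ is the smallest shift that puts $\ell^\top Bu_k$ on the lattice.
- In an *episode* started at $\kappa$, the controller raises $(\kappa,1),(\kappa,2),\dots$ until a packet arrives.

The shift $a$ is uniform on $[-\Delta_i/2,\Delta_i/2]$ and independent of the state and the nominal input. Raising an alarm therefore adds exactly $\Delta_i^2/12$ to the expected cost. A raised alarm fires whenever $|\varepsilon_k|\le\sigma t_i$. An alarm whose dither the controller does not read fires with probability $\varphi/i^2$, so each $\kappa$ produces at most $2\varphi$ such *false alarms* on average.

**Proposition 4 (Episodes).** *Suppose an episode starts at $\kappa$, and condition on the past. Let $M$ be the number of $i\ge1$ with $|\varepsilon_{\kappa+(i-1)r}|>\sigma t_i$, and let $Z=q^{-rM}$.*

*(a) $\mathbb EZ^4\le e$ and $\Pr(M\ge1)\le\beta$.*

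*(b) On the silent continuation, at least $l-rM$ of the slots $\kappa+1,\dots,\kappa+l$ carry attempts.*

*(c) On average the episode raises at most $3$ alarms, at a total cost of at most $C\sigma^2\varphi^{-2}q^{-1/2}\log(e/\beta)$.*

*Proof.* The events counted by $M$ are independent, with probabilities at most $\beta q^{4r}2^{-i}$. Hence $\mathbb EZ^4\le\prod_i(1+\beta2^{-i})\le e$, and a union bound completes (a). Part (b) holds because each missed alarm loses at most $r$ attempts.

By (b) and $q^r\le1/e$, alarm $i$ is raised with probability at most $q^{r(i-1)}\mathbb EZ\le e^{5/4-i}$. These probabilities sum to less than $3$. The expected cost is at most
$$\sum_ie^{5/4-i}\Delta_i^2/12\le C\sigma^2\varphi^{-2}\big(\log(e/\beta)+r\log(1/q)\big).$$
Finally, $\log(1/q)\le p/\sqrt q$ and $rp\le2$. ∎

Part (a) is what allows $p$ to be arbitrarily close to critical. Missed alarms multiply the survival factor by $Z$, but they do not change its exponential rate.

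> **Algorithm 1: Control without acknowledgments, with parameter $H\ge1$**
>
> 1. If $H\le1/p$, attempt in every slot and apply $u=-L\hat x$.
> 2. Otherwise, if (8) holds with $h=H$, attempt independently with probability $1/(pH)$ and apply $u=-L\hat x$.
> 3. Otherwise, set up alarms with $h=b=H$ and $\varphi=\beta=\frac12$.
>    - *Scheduler:* attempt at the positive multiples of $H$ and in all forced slots.
>    - *Controller:* use the nominal input $-L\hat x$. When a positive multiple of $H$ brings no packet, start an episode unless one is running.

**Theorem 1 (Universal ratio bound).** *Define*
$$\widehat J(H):=J_0+\frac{\Lambda+\Phi(H)}{H-1+1/p}.$$
*In the setting of Section II, Algorithm 1 costs at most $C\widehat J(H)$, and $\inf_H\widehat J(H)\le CJ_{\rm ack}$. Consequently,*
$$J_{\rm ack}\le J_{\rm no}\le C\,J_{\rm ack}.$$

*Proof.* See Appendix A.

A one-dimensional search over Gramian sums thus determines both optimal costs up to an absolute factor. Our main result reduces the factor in front of $J_{\rm ack}$ to one.

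**Theorem 2 (Logarithmic price of missing acknowledgments).** *In the setting of Section II,*
$$J_{\rm no}\le J_{\rm ack}+C\,J_0\log\frac{2J_{\rm ack}}{p\,J_0}.$$

*Proof.* See Appendix B.

The protocol behind Theorem 2 emulates a nearly optimal strategy with ACKs. The controller marks each reception with a pulse, and the scheduler runs a replica of the controller. A pulse of logarithmic energy makes decoding errors polynomially rare. Alarms limit the damage of an error, and a random choice among three pulse heights restores agreement afterward.

*Remark 1.* Theorem 2 is a reduction: it starts from a nearly optimal strategy with ACKs and does not compute one. Both theorems concern the total cost, including $J_0$. The constants in our proofs are large and have not been optimized. ▲

## V. Worst-Case Example

Both lower bounds use a plant in which the sensor sees a disturbance some time before it acts. Let $d$ be a multiple of $4$, and put $\gamma=\lambda q^{-d/2}$ and $\rho=1/(1+\gamma)$. The state has $d+1$ coordinates and the input is scalar:
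$$x^1_{k+1}=w^1_k,\qquad x^{i+1}_{k+1}=x^i_k\ \ (1\le i<d),\qquad x^{d+1}_{k+1}=u_k-\frac{x^d_k}{1-\rho}+w^0_k .\tag{10}$$
The noises $w_k^1\sim\mathcal N(0,\gamma)$ and $w_k^0\sim\mathcal N(0,1)$ are independent. The weights are $\|x\|_Q^2=(1-\rho)(x^{d+1})^2$ and $R=\rho$.

Substitution in (2) gives $P=\operatorname{diag}(1/\gamma,\dots,1/\gamma,1-\rho)$, $S=1$ and $1<J_0<2$. The ideal input is $s_k:=-Lx_k=x_k^d$, and $s_{k+d}=w^1_k$. Hence $f_j=0$ for $j<d$ and $f_j=\gamma$ for $j\ge d$.

The strategy that attempts exactly at the ages $j>d/2$, with zero offsets, has $T\ge d/2$ and $D=\Lambda$. Together with (5), this gives
$$\lambda q^{d/2}\le g\le4\Lambda/d.\tag{11}$$

While the age is below $d$, the controller knows the ideal input. Applying it reveals nothing about recent packets, so the scheduler learns of a loss in time only if the controller pays to report it.

**Theorem 3 (The logarithm is necessary).** *For every $p\in(0,1)$ there is a $d$ such that the plants (10) satisfy $J_{\rm ack}/J_0\to\infty$ as $\lambda\to\infty$ and, for all large $\lambda$,*
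$$J_{\rm no}\ge J_{\rm ack}+c_p\,J_0\log(J_{\rm ack}/J_0).$$

**Theorem 4 (Failure of certainty equivalence).** *Fix $p\in(0,1)$, let $d$ be a sufficiently large multiple of $4$, and take $\lambda=pd$ in (10). Then $J_{\rm no}\le C$. Every policy without ACKs whose controller is $u_k=-L\,\mathbb E[x_k\mid\mathcal Z_k]$ or $u_k=-L\hat x_k$ costs at least $pd/48$.*

*Proofs.* See Appendix C.

## VI. CONCLUSIONS

For average-cost event-triggered LQG control with exact state measurements, i.i.d. erasures and a shared seed, acknowledgments are worth at most an absolute constant factor. For fixed $p$, their worst-case additive value has order $J_0\log(J_{\rm ack}/J_0)$ as this ratio grows. These guarantees require a controller that signals through the plant, and they fail under certainty equivalence. We do not know whether the factor $1/p$ inside the logarithm is needed. Noisy sensing and channels with memory also remain open.

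## Appendix A: Proof of Theorem 1

*Cost of the algorithm.* In case 1 the cost is $J_0+p(\Lambda+\Phi(1))$. This is at most $2\widehat J(H)$, because $\Phi$ is nondecreasing and $H-1+1/p\le2/p$. In the other two cases $H-1+1/p\le2H$, so Proposition 3 settles case 2.

Consider case 3. The silent continuation of any cycle reaches a multiple of $H$ at some age in $[1,H]$. An attempt is made there, and an episode starts. By Proposition 4(b), the survival factor is at most $Zq^{(j-H+1)^+}$. By Cauchy–Schwarz and Proposition 4(a), estimation errors cost at most $C\Phi(H)$ per cycle.

The actual cycle reaches its episode with probability at most $q$. By Proposition 4(c), alarms therefore cost at most $C\sigma^2\le CHJ_0$ per cycle.

Each multiple of $H$ accounts for one scheduled attempt and, on average, at most $3$ raised alarms and one false alarm. It thus accounts for at most $1+4r$ expected attempts, and at most $p(1+4r)\le9$ expected receptions. Hence
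$$J\le J_0+\frac9H\big(\Lambda+C\Phi(H)+CHJ_0\big)\le C\widehat J(H).$$

*Choice of $H$.* Let $H_0=\lceil\Lambda/J_{\rm ack}\rceil$. Since $g<J_{\rm ack}$, Proposition 2(a) gives a strategy with deadline $H_0$ and $D+\Lambda\le2J_{\rm ack}T$. In particular, $H_0-1+1/p\le3T$. For $H=\lceil T/2\rceil$,
$$T\le H-1+\Pr(\tau\ge H)\,(H_0-1+1/p)\le T/2+3T\Pr(\tau\ge H).$$
So $\Pr(\tau\ge H)\ge1/6$, and (7) gives $\Phi(H)\le432D$. Therefore
$$\widehat J(H)\le J_0+864(D+\Lambda)/T\le CJ_{\rm ack}.\qquad∎$$

## Appendix B: Proof of Theorem 2

Put $K=J_{\rm ack}/J_0=1+g/J_0$ and $\Omega=100K/p$. It suffices to construct a policy without ACKs such that $J-J_0\le g+CJ_0\log\Omega$.

### Step 1: A regular, nearly optimal strategy

We find integers $b,H_1\ge1$ and a strategy $\pi$ with deadline $H_1$ and $\mu_0=0$ such that, with $H:=H_1+b-1$,
$$D+\Lambda\le(g+4J_0)T,\tag{12}$$
$$H+1/p\le\min\{\Omega T,\ \Omega^3b\},\tag{13}$$
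$$\sum_{j\ge0}q^{(j-H+1)^+}\big(f_j+\|\mu_j\|^2\big)\le\Omega^{15}J_0T.\tag{14}$$

By Proposition 2(a), some strategy with deadline $H_0=\lceil\Lambda/J_0\rceil$ has
$$D_0+\Lambda\le(g+2J_0)T_0\le2KJ_0T_0 .$$
It follows that $H_0+1/p\le4KT_0$. Let $\tau_0$ be its cycle length. Let $H$ be the largest integer in $[1,H_0]$ with $\Pr(\tau_0\ge H)\ge\Omega^{-2}$. Set $b=\lceil H/\Omega^2\rceil$ and $H_1=H-b+1$, and impose the deadline $H_1$.

The added attempts do not increase the distortion $D_0$. To bound the loss in mean length, first impose the deadline $H$. This changes nothing if $H=H_0$. Otherwise it loses at most
$$\mathbb E(\tau_0-H)^+\le\Omega^{-2}(H_0+1/p).$$
Lowering the deadline from $H$ to $H_1$ then loses at most $b-1$, since the first slot with $\delta_j=1$ at or after the deadline moves earlier by $b-1$ on average. Thus
$$T\ge(1-8K/\Omega^2)T_0\ge(1-1/\Omega)T_0,$$
which gives $D+\Lambda\le(g+3J_0)T$.

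We also have $H+1/p\le8KT$ and $H+1/p\le2\Omega^2b/p$, which give (13). By (7),
$$\Phi(H)\le2\Omega^6D_0\le\Omega^7J_0T .$$

Next replace each offset by $\mu_j=\mathbb E[\omega_jL\xi_j]/\mathbb E\omega_j$. This does not increase $D$, and it makes $\mu_0=0$. Finally, reset $\mu_j$ to zero whenever $\|\mu_j\|^2>3\Omega^7f_j$. By Jensen's inequality, such a reset increases $D$ by
$$\|\mu_j\|^2\,\mathbb E\omega_j\le\frac{\mathbb E[\omega_j\|L\xi_j\|^4]}{\|\mu_j\|^2}\le\Omega^{-7}q^{(j-H+1)^+}f_j .$$
The total increase is at most $J_0T$, which gives (12). The sum in (14) is now at most $(1+3\Omega^7)\Phi(H)\le\Omega^{15}J_0T$.

### Step 2: The protocol

Apply Proposition 3 with $h=T$. If (8) holds, blind transmission gives $J-J_0\le J_0+\Lambda/T\le g+5J_0$, and we are done. So assume (9), with $\sigma^2=2TJ_0$. Set up alarms with the period $b$ of Step 1, and choose
$$\varphi=\Omega^{-5},\qquad\beta=\Omega^{-150},\qquad t=\sqrt{2\log(1/(p\beta))}.$$
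Let $j_0$ be the least positive integer with $q^{j_0}\le\Omega^{-22}$. Then $q^{1-j_0}\le\Omega^{22}$.

*Controller.* It starts an episode at the first multiple of $b$ at which the age is at least $H_1+j_0-1$. At each time $k\ge1$ it first computes the input $u_k^0$ to be used if no packet arrives. This is $-L\hat x_k-\mu_j$ at age $j$, plus the alarm shift if one is due.

If a packet arrives, it applies $u_k^1=-Lx_k+av$ instead. To choose $a$, it draws from the seed a fresh uniform ordering of $\{-5\sigma t,0,5\sigma t\}$ and takes the first entry for which
$$|\ell^\top B(u_k^1-u_k^0)|>2\sigma t.\tag{15}$$
At most one of the three entries violates (15). At time $0$ it applies $u_0=0$.

*Scheduler.* It runs a replica of the controller, whose two candidate inputs are $\tilde u_k^0$ and $\tilde u_k^1$. It declares a reception at time $k$ exactly when
$$\theta_k=1\quad\text{and}\quad|y_k-\ell^\top B\tilde u_k^1|\le\sigma t .$$
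It advances the replica with the declared outcome, and reconstructs the noise from (1) using the replica's input. It attempts in every forced slot. It also attempts whenever $\pi$ does, evaluated at the replica's age and reconstructed noise.

The replica's age resets only after an attempt. Hence any $H_1$ consecutive slots contain an attempt, whatever errors have occurred.

### Step 3: Few cycles are bad

Call an attempt at time $k$ *noisy* if $|\varepsilon_k|>\sigma t$. Given the past and $\delta_k$, this has probability at most $p\beta$. A cycle opened at time $k\ge1$ is *ill-started* if $\tilde u_k^1\ne u_k^1$. A cycle is *bad* if it is ill-started, or if its opening attempt or one of its failed attempts is noisy. Otherwise it is *good*.

In a good cycle the opening reception is declared, which makes the replica agree with the controller. By (15), every failed attempt is then decoded correctly. The scheduler therefore makes all the attempts of $\pi$, and the next cycle is not ill-started.

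After a bad cycle, each of $u_k^0$ and $\tilde u_k^0$ excludes at most one pulse height. With conditional probability at least $1/3$, the first entry of the fresh ordering is excluded by neither, and then $\tilde u_k^1=u_k^1$.

Fix $N$, and let $\nu$ be the expected number of cycles starting before $N$. For a quantity $X_c$ attached to cycle $c$, write
$$\langle X\rangle:=\nu^{-1}\,\mathbb E\sum_{c\text{ starts before }N}X_c .$$
This is an expectation under a probability measure. Under that measure, the cycle's noise and channel have their nominal law and are independent of the history at its start.

A cycle has on average at most $1/p$ opening or failed attempts. The preceding observations give
$$\langle\mathbf 1_{\rm bad}\rangle\le\langle\mathbf 1_{\rm ill}\rangle+\beta,\qquad\langle\mathbf 1_{\rm ill}\rangle\le\tfrac23\langle\mathbf 1_{\rm bad}\rangle .$$
Therefore
$$\langle\mathbf 1_{\rm ill}\rangle\le2\beta,\qquad\langle\mathbf 1_{\rm bad}\rangle\le3\beta.\tag{16}$$

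### Step 4: Cost of estimation errors

Consider the silent continuation of a cycle. Let $\omega_j'$ be its survival factor, and let $\omega_j$ be that of $\pi$ under the same noise. Its episode starts at an age $j_*$, determined by the starting time of the cycle, with
$$H_1+j_0-1\le j_*\le H+j_0-1 .$$
Let $M$ and $Z$ refer to this episode.

Number the attempts on the continuation $1,2,\dots$, and give the opening attempt the number $0$. Let $I$ be the number of the first noisy attempt, with $I=\infty$ if there is none. If the cycle is ill-started, set $I=0$ instead. Put $Y=q^{(I-1)^+}\in[0,1]$. By (16),
$$\langle Y\rangle\le2\beta+p\beta\Big(1+\sum_{i\ge1}q^{i-1}\Big)\le4\beta .$$

We claim that
$$\omega_j'\le\omega_j+\Omega^{22}\,q^{(j-H+1)^+}\,Z\,\big(Y+\mathbf 1\{M\ge1\}\big).\tag{17}$$
Let $m$ be the number of attempts at ages $1,\dots,\min(j,j_*)$. If $m<I$ and $M=0$, the scheduler makes every attempt of $\pi$ up to age $\min(j,j_*)$, and it attempts in every slot after $j_*$. In this case $\omega_j'\le\omega_j$.

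In all cases, $m\ge1$ when $j\ge H$, because an attempt occurs by age $H_1$. Proposition 4(b) and the upper bound on $j_*$ then give
$$\omega_j'\le Z\,q^{m+(j-j_*)^+}\le Z\,q^{1-j_0}\,q^{(j-H+1)^+}\,q^{(m-1)^+}.$$
The last factor is at most $1$, and it is at most $Y$ if $m\ge I$. This proves (17).

Multiply (17) by $\|L\xi_j-\mu_j\|^2$ and apply Hölder's inequality with exponents $4,4,2$. By Proposition 4(a) and (14),
$$\sum_j\big\langle\omega_j'\|L\xi_j-\mu_j\|^2\big\rangle\le D+C\,\Omega^{22}\beta^{1/4}\,\Omega^{15}J_0T\le D+CJ_0T.\tag{18}$$

### Step 5: Cost of signals

Let $\chi$ be the probability, under $\langle\cdot\rangle$, that a cycle reaches its episode. An episode is preceded by at least one failed attempt, so $\chi\le q$. In a good cycle it requires $\delta_j=0$ at the $j_0$ ages $H_1,\dots,H_1+j_0-1$. Hence
$$\chi\le q^{j_0}+3\beta\le4\Omega^{-22}.$$
Taking the geometric mean of the two bounds gives $\chi\le2\sqrt q\,\Omega^{-11}$. By Proposition 4(c), the mean cost of alarms per cycle is at most
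$$C\sigma^2\Omega^{-1}\log(e/\beta)\le C\sigma^2 .$$

The opening pulse costs at most $25\sigma^2t^2\le C\sigma^2\log\Omega$. Adding (18) and the cost of attempts, the mean cost of a cycle is at most
$$D+\Lambda+CJ_0T\log\Omega.\tag{19}$$

### Step 6: Number of cycles

Compare the actual length $\tau'$ of a cycle with the length $\tau$ that $\pi$ would give under the same noise and channel. They are equal if the cycle is good and its closing slot is not forced. Whether this exception occurs does not depend on the channel after $\tau'$. Since $\pi$ has deadline $H_1$, the conditional mean of $(\tau-\tau')^+$ on the exceptional event is at most $H+1/p$. Thus
$$\langle\tau'\rangle\ge T-(H+1/p)(3\beta+F),$$
where $F$ is the probability, under $\langle\cdot\rangle$, that the closing slot is forced.

An episode reads at most $4$ dithers on average: those of its raised alarms, and possibly one at the closing reception. The expected number of false alarms before $N$ is at most $2\varphi N/b$. Each alarm forces $r$ slots, and only one of the counted cycles closes at or after $N$. Hence
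$$\nu F\le1+r\,(4\chi\nu+2\varphi N/b).$$
By (13) and $r\le\Omega/50$,
$$(H+1/p)(3\beta+4r\chi)\le T/\Omega,\qquad(H+1/p)\,2r\varphi/b\le1/\Omega .$$

Because any $H_1$ consecutive slots contain an attempt, $\nu\langle\tau'\rangle\le N+O(1)$. Combining these bounds gives
$$\nu T(1-1/\Omega)\le N(1+1/\Omega)+O(1),$$
so $\limsup_N\nu/N\le(1+3/\Omega)/T$. With (19), (12) and $3g/\Omega\le J_0$, we conclude that
$$J-J_0\le(1+3/\Omega)\,(g+CJ_0\log\Omega)\le g+CJ_0\log\Omega.\qquad∎$$

## Appendix C: Proofs of Theorems 3 and 4

Let $k$ be uniform on $\{0,\dots,N-d-1\}$ and independent of everything else. Shifting $k$ by at most $d$ changes probabilities by $o(1)$ as $N\to\infty$. Let $E_k$ be the event of a reception at time $k$, and let $\alpha$ be the probability of no reception in $(k,k+d]$.

Consider any policy for (10) with $J-J_0\le\lambda/2$. If nothing arrives in $(k,k+d]$, then $u_{k+d}$ is determined by $\mathcal Z_k$, which is independent of $s_{k+d}=w_k^1$. Apply (6) conditionally, and then Jensen's inequality. For large $N$ this gives $\gamma\alpha^3/2\le\lambda$, so
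$$\alpha\le2q^{d/6}.\tag{20}$$

### Proof of Theorem 3

Choose $d$, depending only on $p$, so that
$$2q^{d/6}+\frac{40}{pd}<\frac12,\qquad\sqrt{6q^{d/4}/p}\le\frac1{4d}.\tag{21}$$
By (11), $J_{\rm ack}/J_0$ has order $\lambda$ as $\lambda\to\infty$. Take a policy without ACKs with $J<J_{\rm ack}+G$. It suffices to show that $G\ge c_p\log\lambda$ for large $\lambda$.

We may assume $G\le\Lambda/d$. Then $J-J_0\le5\Lambda/d\le\lambda/2$, so (20) applies and the attempt rate is at most $5/(pd)$. Take $N$ large in the sequence of Proposition 1. On $E_k$, let $\pi_k=(\vartheta,\mu)$ be the strategy of the cycle opened at $k$. By (4),
$$\mathbb E[\mathbf 1_{E_k}\mathcal R(\pi_k)]\le G.\tag{22}$$

*Small regret permits little signaling.* We have $L\xi_j=0$ for $j<d$. Setting the first $d$ offsets to zero gives another strategy, whose regret is nonnegative. Therefore
$$\mathcal R(\pi_k)\ge\sum_{j<d}\mu_j^2\,\mathbb E\omega_j\ge q^d\sum_{j<d}\mu_j^2 .$$
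By the first inequality and (22), the expected sum of $(u_i-s_i)^2$ over all times $i<N$ with age below $d$ is at most $G(N-d)$. Here we use (4) directly for the cycles that start in the last $d$ slots. On $E_k$, all of the times $k,\dots,k+d-1$ have age below $d$. Hence
$$\mathbb E\Big[\mathbf 1_{E_k}\sum_{j<d}(u_{k+j}-s_{k+j})^2\Big]\le dG,\qquad\mathbb E\Big[\mathbf 1_{E_k}\sum_{j<d}\mu_j^2\Big]\le q^{-d}G .$$

Let $\Pr^0$ be the law of the same system when, on $E_k$, all packets in $(k,k+d]$ are discarded. Its input at time $k+j$, $j<d$, is then $s_{k+j}-\mu_j$. Compare the two laws of $k$, the seed, and the states and channel variables up to time $k+d$. They differ only in the conditional means of the last state coordinate, whose conditional variance is $1$. The chain rule for relative entropy gives
$$\mathrm{KL}(\Pr\,\|\,{\Pr}^0)=\tfrac12\,\mathbb E\Big[\mathbf 1_{E_k}\sum_{j<d}(u_{k+j}-s_{k+j}+\mu_j)^2\Big]\le(d+q^{-d})G.\tag{23}$$

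*The scheduler sometimes skips after a run of losses.* Let $\mathcal A$ be the event that

1. $E_k$ occurs,
2. $\theta_{k+j}=0$ for some $j\in(3d/4,d]$, and
3. $(w_k^1+\mu_d)^2\ge6\Lambda q^{-d/4}$.

The left side of condition 3 is the cost at age $d$ if the cycle lasts that long. Without ACKs, the scheduler is the same function of the states and the seed under both laws, so $\mathcal A$ is the same event under both.

By (20), (21) and Markov's inequality, with probability above $1/2$ there is a reception in $(k,k+d]$ and there are fewer than $d/4$ attempts in $(k,k+2d]$. Conditions 1 and 2 then hold for one of $d$ shifts of $k$. They therefore hold at $k$ with probability at least $1/(2d)$. Given $E_k$, condition 3 fails with probability at most
$$\sqrt{6\Lambda q^{-d/4}/\gamma}=\sqrt{6q^{d/4}/p}\le1/(4d).$$
Hence $\Pr(\mathcal A)\ge1/(4d)$.

The data-processing inequality gives $\Pr(\mathcal A)\log(1/\Pr^0(\mathcal A))\le\mathrm{KL}(\Pr\|\Pr^0)+\log2$. By (23),
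$${\Pr}^0(\mathcal A)\ge e^{-C_p(G+1)}.\tag{24}$$

*Such skips are expensive.* Condition on the seed and the history at a reception at $k$. Under $\Pr^0$ the system follows the silent continuation, so its decisions are those of $\pi_k$. Modify $\pi_k$ by attempting at its first skip in $(3d/4,d]$ whenever condition 3 holds. This is a valid strategy, because $w_k^1$ is known from age $1$.

Given a noise path in $\mathcal A$, the added attempt ends the cycle with probability at least $pq^d$. If it does so at age $j$, it removes the remaining sum
$$\sum_{i=j}^{\tau-1}\big(\|L\xi_i-\mu_i\|^2-g\big)$$
from the regret. We bound the conditional mean of this sum, given the history at age $j$, in three parts.

- The error at age $d$ contributes at least $q^{d-j}\cdot6\Lambda q^{-d/4}\ge6\Lambda$.
- The terms $-g$ up to age $d$ contribute at least $-gd\ge-4\Lambda$, by (11).
- The ages after $d$, if reached, form the cycle of another strategy. They contribute at least $-\Lambda$, since its regret is nonnegative.

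The conditional mean is thus at least $\Lambda$. The modified strategy also has nonnegative regret, so (22) and (24) yield
$$G\ge pq^d\Lambda\,{\Pr}^0(\mathcal A)\ge\lambda q^de^{-C_p(G+1)} .$$
This forces $G\ge c_p\log\lambda$ for all large $\lambda$. ∎

### Proof of Theorem 4

Since $\Lambda=d$, (11) gives $J_{\rm ack}\le6$. Theorem 1 then gives $J_{\rm no}\le C$.

Take a policy without ACKs that uses either certainty-equivalent controller. We may assume $J-J_0\le\lambda/2$, since otherwise the claim is immediate. Both controllers apply $u_i=s_i$ whenever the age is below $d$. On $E_k$, the states through time $k+d$ therefore do not depend on $\delta_{k+1},\dots,\delta_{k+d}$. Neither does the number $m_k$ of attempts in $(k,k+d]$.

It follows that $\mathbb E[\mathbf 1_{E_k}q^{m_k}]\le\alpha$. By (20),
$$\Pr(E_k,\ m_k\le d/12)\le\alpha q^{-d/12}\le2q^{d/12}.$$
Take a union bound over the $d$ slots of $(k,k+d]$. With probability at least $1-2(d+1)q^{d/12}-o(1)$, this window contains a reception that is followed by more than $d/12$ attempts within $d$ slots.

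For large $d$ this probability exceeds $1/2$. A window of length $2d$ then contains at least $d/24$ attempts on average. The attempt rate is at least $1/48$, so $J\ge\lambda/48=pd/48$. ∎
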